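# Identification of a Space-Time Potential through Approximate Periodic Solutions Observed near One Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the potential $e(x,t)$ of a parabolic Dirichlet problem is determined by the family of its approximate periodic solutions, observed over a subregion $\omega$. The potential is only bounded and measurable, and neither the source nor the boundary value is varied. The principal part is the Laplacian, or more generally is given by a smooth metric of nonpositive curvature, and the domain is convex for this metric (of class $C^2$ if the metric is not constant). We prove that the potential is determined over the convex hull of $\omega$, and in the whole domain if this hull contains the circumcenter of the domain. In a $C^2$ domain or a cube, an arbitrarily small neighborhood of that point is therefore enough. For the Laplacian on an interval or a cube, no other point has this property. The proof rests on a three lines theorem for the period map, and on a sharp Gaussian unique continuation theorem for equations with time-dependent potentials.

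**Key words.** Identification of parameter, approximate periodic solution, period map, Carleman inequality, Varadhan's formula.

**AMS subject classification.** 35R30, 35K20, 35B60, 93B30.

## 1. Introduction

Let $\Omega\subset\mathbf R^n$, $n\ge1$, be a bounded domain, let $\omega\subset\Omega$ be open and nonempty, and let $T>0$. Put $Q=\Omega\times(0,T)$ and $Q^\omega=\omega\times(0,T)$. We study the equation
$$
\partial_tu+L_0u+e(x,t)u=f\ \text{ in }Q,\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\tag{1.1}
$$
where $L_0=-\Delta_a+c(x)$ and $\Delta_au=D_j(a^{ij}(x)D_iu)$. All coefficients are real, and the following assumptions are always in force.

**(I)** $(a^{ij})^{-1}$ is a smooth complete Riemannian metric on $\mathbf R^n$ of nonpositive sectional curvature, and $\Omega$ is geodesically convex. Either $\partial\Omega$ is of class $C^2$, or the $a^{ij}$ are constant.

**(II)** $c\in L^\infty(\Omega)$, $e\in L^\infty(Q)$ and $f\in L^2(Q)$.

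The main example is $L_0=-\Delta$ in a bounded convex domain. The distance $d$, balls, gradients, Hessians and convex hulls refer to the metric in (I). We write $\widehat\omega$ for the convex hull of $\omega$. The *circumcenter* $x_*$ is the center of the smallest closed ball containing $\overline\Omega$. It lies in $\Omega$ if $\Omega$ is a Euclidean cube, and also if $\partial\Omega$ is of class $C^2$ (Remark 4.3).

Let $X_1,X_2,\dots$ be an orthonormal basis of Dirichlet eigenfunctions of $L_0$, ordered by increasing eigenvalue. The following notion is due to Lei [15].

**Definition 1.1.** *A weak solution $u\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$ of (1.1) is $\mathcal K$-approximate periodic if $(u(0),X_j)=(u(T),X_j)$ for all $j>\mathcal K$.*

For large $\mathcal K$ and every $a_I=(a_1,\dots,a_{\mathcal K})$, there is exactly one such solution with $(u(0),X_j)=a_j$ for $j\le\mathcal K$; see [15], or (2.2) below. We denote it by $u_{\mathcal K}(e,f,a_I)$.

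Lei proved that a least squares fit of $(e,a_I)$ to one observation over $Q^\omega$ exists, and asked whether the fitted $e$ is unique. One observation cannot identify $e$ in general. If $u$ stays away from zero in a small cylinder outside $Q^\omega$, one can add a small bump to $u$ there and read off a new potential from (1.1). The question is therefore whether the family of approximate periodic solutions identifies $e$.

*Problem (IP).* Determine $e$ from the maps $a_I\mapsto u_{\mathcal K}(e,f,a_I)|_{Q^\omega}$, given for infinitely many $\mathcal K$.

The answer depends on where $\omega$ is placed. Our main result is the following.

**Theorem 1.2.** *Assume (I), and let $(e_1,f_1)$ and $(e_2,f_2)$ satisfy (II). Suppose that, for infinitely many $\mathcal K$,*
$$
u_{\mathcal K}(e_1,f_1,a_I)=u_{\mathcal K}(e_2,f_2,a_I)\ \text{ in }Q^\omega\quad\text{for all }a_I\in\mathbf R^{\mathcal K}.
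$$
*Then $e_1=e_2$ a.e. in $\widehat\omega\times(0,T)$. If $x_*\in\widehat\omega$, then $e_1=e_2$ a.e. in $Q$.*

Thus $\omega$ may be an arbitrarily small ball about $x_*$, or a few small balls whose convex hull contains $x_*$. The source need not be known.

Let $U_e(t,s)$ be the evolution operator of (1.1) with $f=0$. We call $U_e(T,0)$ the *period map*. Approximate periodicity allows us to deduce Theorem 1.2 from the next statement.

**Theorem 1.3.** *Assume (I) and (II). Suppose that*
$$
U_{e_1}(T,0)=U_{e_2}(T,0),\qquad 1_\omega U_{e_1}(t,0)=1_\omega U_{e_2}(t,0)\quad(0<t<T).\tag{1.2}
$$
*Then both conclusions of Theorem 1.2 hold.*

Since no regularity of $e$ is required, this result can be applied to every linearization of a semilinear equation.

**Corollary 1.4.** *Assume (I) and $x_*\in\widehat\omega$. Let $N_j(x,t,u)$, $j=1,2$, be measurable in $(x,t)$ and $C^1$ in $u$, with $N_j(x,t,0)=0$ and $\partial_uN_j$ bounded. Suppose that, for every initial value in $L^2(\Omega)$, the Dirichlet solutions of $\partial_tu+L_0u+N_j(x,t,u)=0$ agree in $Q^\omega$ and at $t=T$. Then $N_1(x,t,\cdot)=N_2(x,t,\cdot)$ for a.e. $(x,t)\in Q$.*

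The condition on $x_*$ cannot be dropped.

**Theorem 1.5.** *Let $\Omega=(0,1)^n$, $L_0=-\Delta$ and $0<b<1/2$, and let $\omega=\Omega\cap\{x_1<b\}$. There are smooth nonzero potentials $q(x_1,t)$, vanishing in $Q^\omega$ and of arbitrarily small sup norm, such that (1.2) holds with $e_1=q$ and $e_2=0$. Moreover, $u_{\mathcal K}(q,0,a_I)=u_{\mathcal K}(0,0,a_I)$ in $Q^\omega$ for all $\mathcal K$ and $a_I$.*

By symmetry, the center of a cube is the only point all of whose neighborhoods identify the potential. On $(0,1)$, uniqueness holds if $\inf\omega<1/2<\sup\omega$, and fails if $1/2\notin[\inf\omega,\sup\omega]$. Theorem 1.5 also shows that on a bounded domain the period map need not determine $e$, even up to a function of $t$.

The main analytic tool is the following sharp unique continuation theorem.

**Theorem 1.6.** *Assume (I) and (II). For every nonzero $u_0\in L^2(\Omega)$ and every nonempty open set $E\subset\Omega$,*
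$$
\limsup_{t\downarrow0}\ 4t\log\|U_e(t,0)u_0\|_{L^2(E)}=-d(E,\operatorname{supp}u_0)^2 .
$$

For $u_0\ge0$ this is a form of Varadhan's formula [21]. For data of arbitrary sign it is the parabolic counterpart of Tataru's theorem [20] on unique continuation for waves up to the optimal distance. That theorem requires analyticity in time, whereas here $e$ is only measurable.

The classical uniqueness results for a general potential $e(x,t)$ in a bounded domain vary the boundary value. Isakov [13] uses the whole boundary, and Choulli and Kian [7] use about half of it. Zheng [22] combines partial boundary inputs with initial and final data on product-admissible manifolds. For an arbitrary boundary patch, Canuto and Kavian [5] treat time-independent coefficients, and Feizmohammadi, Kian and Uhlmann [10] treat the linearization at $e=0$. The recent solution of the local elliptic problem [18], [6] also uses inputs and outputs on a common patch. In (IP), by contrast, only the initial state varies. Recovery from the initial-to-final map of the heat operator is studied by Alberola, Aroua and Caro [2]. Klibanov [14] recovers an $(x,t)$-dependent coefficient from lateral data for a family of initial states, under a finite expansion hypothesis on the solutions.

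Several ideas below come from the time-independent theory. The special role of the midpoint of an interval appears in Hochstadt and Lieberman [12], Suzuki [19], and Mochizuki and Trooshin [17]. Farthest points are used in passive spectral problems by Feizmohammadi and Kian [9]. Locating supports by their distances from the observation set is the principle of Belishev's boundary control method [3]. Example 4.4 uses a Gelfand–Levitan transformation with a time-dependent kernel, as in Colton [8].

Our assumptions are stronger than those of the existence theory in [15], which allows general $C^2$ domains, Lipschitz $a^{ij}$ and unbounded $e$. We prove no stability estimate. We do not know whether every $\omega$ suffices when $n\ge2$ and $\Omega$ is strictly convex.

In Section 2 we show that two equations with the same period map are intertwined by a bounded operator. Section 3 proves Theorem 1.6. Section 4 combines these facts to solve (IP), and ends with the example that proves Theorem 1.5.

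## 2. The period map and the intermediate states

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and fix $M\ge\|c\|_\infty+\|e\|_\infty$. We use the following standard facts.

The domain of $L_0$ is $H^2(\Omega)\cap H^1_0(\Omega)$ [11]. Hence, away from its initial time, a solution is $H^1$ in time with values in $L^2$, and $L^2$ in time with values in $H^2\cap H^1_0$. The adjoint of $U_e(t,s)$ is an evolution operator for the time-reversed potential. For $t>s$, the operator $U_e(t,s)$ is compact. By backward uniqueness [16], it is injective and has dense range.

We also need Gaffney's estimate
$$
\|1_EU_e(t,s)1_{E'}\|\le \exp\Big(M(t-s)-\frac{d(E,E')^2}{4(t-s)}\Big).\tag{2.1}
$$
It follows from $\frac{d}{dt}\|e^{\alpha\psi}u\|^2\le2(\alpha^2+M)\|e^{\alpha\psi}u\|^2$, with $\psi=d(\cdot,E')$, by optimizing in $\alpha$.

Let $\Pi_{\mathcal K}$ be the orthogonal projection onto $\operatorname{span}(X_1,\dots,X_{\mathcal K})$. The conditions defining $u_{\mathcal K}(e,f,a_I)$ say that its initial value $g$ satisfies
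$$
g=\sum_{j\le\mathcal K}a_jX_j+(I-\Pi_{\mathcal K})\Big(U_e(T,0)g+\int_0^TU_e(T,s)f(s)\,ds\Big).\tag{2.2}
$$
By compactness, $\|(I-\Pi_{\mathcal K})U_e(T,0)\|\to0$. So (2.2) has a unique solution for large $\mathcal K$.

From now on $U_j=U_{e_j}$. The aim of this section is the following result.

**Proposition 2.1.** *Suppose that $U_1(T,0)=U_2(T,0)$. Then there are operators $W(t)$ on $L^2(\Omega)$, bounded locally uniformly for $t\in(0,T)$, such that*
$$
W(t)U_1(t,0)=U_2(t,0),\qquad W(t)U_1(t,s)=U_2(t,s)W(s)\quad(0<s\le t<T).\tag{2.3}
$$

Its proof needs a three lines theorem for functions that are not quite holomorphic.

**Lemma 2.2.** *Let $H$ be a bounded continuous function of $z=t+i\tau$, $0\le t\le T$, with values in a complex Hilbert space. Suppose that $\|H\|\le1$ for $t=0$ and for $t=T$. Suppose also that $(\partial_t+i\partial_\tau)H=G$ in distributions, where $\|G\|\le M\|H\|$ a.e. Then*
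$$
\|H(t+i\tau)\|\le C_t:=\frac{C(M,T)}{\min(t,T-t)} .
$$

*Proof of Lemma 2.2.* Fix $\tau_0$, and put $Y=e^{(z-i\tau_0)^2}H$ and $G_1=e^{(z-i\tau_0)^2}G$. Their Fourier transforms in $\tau$ satisfy $\partial_t\widehat Y=\xi\widehat Y+\widehat G_1$. Let
$$
\Lambda=2M+1,\qquad y=e^{\Lambda^2t^2/2}\,\widehat Y,\qquad y_1=e^{\Lambda^2t^2/2}\,\widehat G_1,\qquad s=\Lambda t+\xi/\Lambda .
$$
Then $\partial_ty=\Lambda sy+y_1$. Since $\operatorname{sech}^2s+2s\tanh s\ge1$, we have
$$
\partial_t\big(\|y\|^2\tanh s\big)\ge\Lambda\|y\|^2-2\|y\|\,\|y_1\|.
$$
Integrate in $t$ and $\xi$. By Plancherel's theorem, $\iint\|y_1\|^2\le M^2\iint\|y\|^2$. Hence
$$
\iint\|y\|^2\,dt\,d\xi\le\int\big(\|y(0,\xi)\|^2+\|y(T,\xi)\|^2\big)d\xi\le C(M,T).
$$
So the $L^2$ norm of $H$ over $\{|\tau-\tau_0|<1\}$ is at most $C(M,T)$, for every $\tau_0$.

Let $B$ be a disc in the strip with center $z$ and radius $\varepsilon\le1$. The Cauchy–Pompeiu formula, averaged over concentric circles, gives
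$$
\|H(z)\|\le C/\varepsilon+M\varepsilon\sup_B\|H\|.
$$
Let $S$ be the supremum of $\min(t,T-t)\|H(z)\|$, which is finite. Take $\varepsilon=\theta\min(t,T-t)$, where $\theta\le1/2$ and $\theta T(M+1)\le1/2$. We obtain $S\le C/\theta+S/2$, which proves the lemma. ∎

*Proof of Proposition 2.1.* Consider first one potential $e$. Its period map is compact and injective with dense range. So there are orthonormal bases $(\varphi_k)$, $(\psi_k)$ and real numbers $\mu_k$ with $U_e(T,0)\varphi_k=e^{-\mu_kT}\psi_k$. Put
$$
u_k(t)=e^{\mu_kt}U_e(t,0)\varphi_k,\qquad v_k(t)=e^{\mu_k(T-t)}U_e(T,t)^*\psi_k .
$$
Both functions equal $\varphi_k$ at $t=0$ and $\psi_k$ at $t=T$. Moreover, $(u_k(t),v_l(t))=\delta_{kl}$.

Let $(\alpha_k)$ be a finite sequence with $\sum|\alpha_k|^2=1$. In the complexification of $L^2(\Omega)$, set
$$
H(t+i\tau)=\exp(-i\tau L_0)\sum_k\alpha_ke^{i\mu_k\tau}u_k(t).
$$
Since $u_k'=(\mu_k-L_0-e)u_k$, we find
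$$
(\partial_t+i\partial_\tau)H=-\exp(-i\tau L_0)\,e(\cdot,t)\,\exp(i\tau L_0)H .
$$
The operators $\exp(i\tau L_0)$ are unitary, so $\|H\|=1$ on both sides of the strip and Lemma 2.2 applies. At $\tau=0$ it gives $\|\sum\alpha_ku_k(t)\|\le C_t$.

Reversing time gives $\|\sum\alpha_kv_k(t)\|\le C_t$. By biorthogonality, $\|\sum\alpha_ku_k(t)\|\ge C_t^{-1}$. The $u_k(t)$ also span a dense subspace, because $U_e(t,0)$ has dense range.

If $U_1(T,0)=U_2(T,0)$, we can use the same $\varphi_k,\psi_k,\mu_k$ for both potentials. The map sending $u_k(t)$ for $e_1$ to $u_k(t)$ for $e_2$ then extends to an operator $W(t)$ of norm at most $C_t^2$. It satisfies the first identity in (2.3). The second identity holds on the range of $U_1(s,0)$, which is dense. ∎

## 3. The decay rate of a solution over a subregion

In this section we prove Theorem 1.6. Let $u(t)=U_e(t,0)u_0$. Fix $p\in\Omega$ and $\delta>0$, and let $r=d(\cdot,p)$. By (I), $r$ is smooth away from $p$, and $\partial_\nu r\ge0$ a.e. on $\partial\Omega$, where $\nu$ is the outer normal. Choose $\kappa>0$ with $\operatorname{Hess}r\le\kappa$ on $\overline\Omega\cap\{r\ge\delta\}$.

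For an open interval $J$, let $\Omega_J=\{x\in\Omega:r(x)\in J\}$. Define
$$
\Phi(r)=\inf_{J\ni r}\ \limsup_{t\downarrow0}\ t\log\|u(t)\|_{L^2(\Omega_J)}\in[-\infty,0].
$$
This function is upper semicontinuous. We first show that certain functions cannot touch it from above.

**Lemma 3.1.** *Let $r_0>\delta$, and let $F$ be smooth with $\Phi\le F$ near $r_0$. Suppose that at $r_0$ we have $F'>0$, $F''<0$ and*
$$
F'^2(1+2F'')+(F'^2+F)(1+2\kappa F')<0.\tag{3.1}
$$
*Then $\Phi(r_0)<F(r_0)$.*

For the proof, put
$$
\phi=\frac{F(r)}t+(r-r_0)^4+(t-1)^4,\qquad P_h=h\partial_t-h^2\Delta_a,
$$
$$
\mathcal R_b=\{(x,t)\in\overline\Omega\times\mathbf R:\ |r-r_0|<b,\ |t-1|<b\}.
$$
We need the following Carleman inequality. Its norms and inner products are taken in $L^2(\Omega\times\mathbf R)$.

**Claim 3.2.** *There are $b,\gamma>0$ such that, for all small $h>0$,*
$$
\gamma h\|v\|^2\le\|e^{-\phi/h}P_h(e^{\phi/h}v)\|^2
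$$
*for every $v\in H^1(\mathbf R;L^2)\cap L^2(\mathbf R;H^2\cap H^1_0)$ supported in $\mathcal R_{2b}$.*

*Proof of Claim 3.2.* Put $m=\phi_r^2-\phi_t$ and $\beta=m_t-2\phi_rm_r$. The conjugated operator is $S+A$, where
$$
S=-h^2\Delta_a-m,\qquad A=h\big(\partial_t-2\langle\nabla\phi,\nabla\,\cdot\,\rangle-\Delta_a\phi\big).
$$
Integration by parts gives
$$
\begin{aligned}
2(Sv,Av)={}&h\iint\beta v^2-4h^3\iint\operatorname{Hess}\phi\,(\nabla v,\nabla v)+h^3\iint(\Delta_a^2\phi)v^2\\
&+2h^3\iint_{\partial\Omega\times\mathbf R}\partial_\nu\phi\,|\partial_\nu v|^2 .
\end{aligned}
$$
At $(r_0,1)$ we have $m=F'^2+F$ and $\beta=-2m-2F'^2(1+2F'')$. Thus (3.1) says that $\beta-4\kappa F'm>0$ there. Choose a constant $k$ slightly larger than $\kappa F'(r_0)$, and then $b$ and $\gamma$ small, so that on $\mathcal R_{2b}$
$$
\phi_r>0,\qquad\operatorname{Hess}\phi=\phi_{rr}\,dr^2+\phi_r\operatorname{Hess}r\le k,\qquad\beta-4km\ge2\gamma .
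$$
The boundary term is then nonnegative. Also $h^2\|\nabla v\|^2=(Sv,v)+\iint mv^2$. Therefore
$$
\|(S+A)v\|^2\ge\|Sv\|^2-4kh(Sv,v)+(2\gamma h-Ch^3)\|v\|^2\ge(2\gamma h-Ch^2)\|v\|^2 .
$$
This proves the claim. ∎

*Proof of Lemma 3.1.* Decrease $b$ so that $b<\min(1/6,r_0/4)$ and $\Phi\le F$ on $[r_0-3b,r_0+3b]$. The function $u_h(x,t)=u(x,ht)$ satisfies $P_hu_h=-h^2(c+e)u_h$. Let $\zeta$ be smooth and vanish for $t\notin(1/2,2)$. Testing the equation with $\zeta^2u_h$ gives, for small $h$,
$$
\sup_t\int_\Omega\zeta^2u_h^2+h\iint\zeta^2|\nabla u_h|^2\le C\iint(\zeta^2+\zeta_t^2+|\nabla\zeta|^2)u_h^2 .\tag{3.2}
$$

Given $\eta>0$, cover $[r_0-3b,r_0+3b]$ by finitely many intervals $J$ such that $\|u(t)\|_{L^2(\Omega_J)}\le e^{(\inf_JF+\eta)/t}$ for small $t$. Since $\eta$ is arbitrary,
$$
\|e^{-F/(ht)}u_h\|_{L^2(\mathcal R_{3b})}\le e^{o(1)/h}.
$$
The same bound holds for $e^{-F/(ht)}\nabla u_h$ on $\mathcal R_{2b}$. To see this, use (3.2) with $\zeta$ equal to a cutoff times $e^{-F/(ht)}$.

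Let $\chi$ be a smooth cutoff supported in $\mathcal R_{2b}$ and equal to 1 on $\mathcal R_b$. Apply Claim 3.2 to $v=e^{-\phi/h}\chi u_h$. On the support of $[P_h,\chi]$ we have $\phi\ge F/t+b^4$. Hence
$$
\gamma h\|v\|^2\le2h^4M^2\|v\|^2+e^{(o(1)-2b^4)/h},
$$
and so $\|v\|\le e^{-b^4/(2h)}$ for small $h$.

Choose $b'<b$ such that $\phi\le F(r_0)+b^4/4$ on $\mathcal R_{b'}$. Then
$$
\|u_h\|_{L^2(\mathcal R_{b'})}\le e^{(F(r_0)-b^4/4)/h}.
$$
By (3.2), the same bound holds, up to a constant factor, for the norm of $u_h(1)=u(h)$ over $\{|r-r_0|<b'/2\}$. Thus $\Phi(r_0)\le F(r_0)-b^4/4$. ∎

*Proof of Theorem 1.6.* The inequality "$\le$" follows from (2.1). Suppose that it is strict. Then there is $R>d(E,\operatorname{supp}u_0)$ with $\|u(t)\|_{L^2(E)}\le e^{-R^2/(4t)}$ for small $t$. In particular, $u_0=0$ in $E$.

Choose $p\in E$ with $D:=d(p,\operatorname{supp}u_0)<R$, and $\delta$ with $B(p,2\delta)\subset E$. Then $D\ge2\delta$. The function $\varrho=2\sqrt{-\Phi}$ is lower semicontinuous, and
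$$
\varrho(\delta)\ge R,\qquad\varrho(r)\ge D-r\quad(0<r<D),\qquad\varrho(D)=0.\tag{3.3}
$$
The second relation follows from (2.1). The third holds because $u(t)\to u_0$, and $u_0$ is nonzero in every shell around $r=D$.

*Step 1. We show that $\Phi(D-s)/s^2\to-\infty$ as $s\downarrow0$.* Define
$$
\psi(r)=\int_\delta^r(1+\ell e^{-2\kappa s})^{1/2}ds,\qquad w_1=1-\psi'^{-2},\qquad\Gamma(\rho)=\frac R{1+\varepsilon}\Big(\frac\rho R\Big)^{1+\varepsilon}.
$$
Then $w_1$ is positive and decreasing, and $\psi''/\psi'=-\kappa w_1$. Choose first $\ell>0$ and then $\varepsilon\in(0,1)$ so small that
$$
\psi(D)<\Gamma(R),\qquad\varepsilon(1+\kappa R)<w_1(D)^2.\tag{3.4}
$$

Let $c_0$ be the minimum of $\Gamma(\varrho)+\psi$ on $[\delta,D]$, and suppose that $c_0<\psi(D)$. By (3.3) and (3.4), the minimum is attained at some $r_0\in(\delta,D)$, and $0<\varrho(r_0)<R$. Near $r_0$, define
$$
\rho(r)=\Gamma^{-1}(c_0-\psi(r)),\qquad F=-\rho^2/4 .
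$$
Then $\Phi\le F$ near $r_0$, with equality at $r_0$.

Put $\sigma=-\rho'=\psi'\cdot(R/\rho)^\varepsilon>1$ and $w=1-\sigma^{-2}\ge w_1$. We have
$$
F'=\frac{\rho\sigma}2,\qquad1+2F''=1-\sigma^2+\rho\sigma',\qquad F'^2+F=\frac{\rho^2(\sigma^2-1)}4>0 .
$$
Consequently (3.1) is equivalent to
$$
\frac\rho\sigma\Big(\frac{\sigma'}\sigma+\kappa w\Big)<w^2.\tag{3.5}
$$
Now $\sigma'/\sigma=-\kappa w_1+\varepsilon\sigma/\rho$, and
$$
0\le w-w_1\le1-(\rho/R)^{2\varepsilon}\le2\varepsilon\log(R/\rho).
$$
So the left side of (3.5) is at most $\varepsilon+2\varepsilon\kappa\rho\log(R/\rho)\le\varepsilon(1+\kappa R)$. By (3.4), inequality (3.5) holds.

Thus (3.1) holds. Since $F'>0$ and $F'^2+F>0$, it also forces $F''<0$. This contradicts Lemma 3.1. Therefore $c_0\ge\psi(D)$, and
$$
\Gamma(\varrho(D-s))\ge\psi(D)-\psi(D-s)\ge s .
$$
It follows that $\Phi(D-s)\le-C^{-1}s^{2/(1+\varepsilon)}$, which completes Step 1.

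*Step 2. We derive a contradiction near $D$.* By Step 1, there is $s>0$ with
$$
s<\delta,\qquad4\kappa s<1,\qquad\Phi(D-s)<-4s^2 .
$$
Consider $\Phi(r)+(D+s-r)^2$ on $[D-s,D+s]$. It is nonpositive at both endpoints and equals $s^2$ at $D$. So it attains its maximum $c_1$ at an interior point $r_0$.

The function $F=c_1-(D+s-r)^2$ touches $\Phi$ from above at $r_0$. At that point, $0<F'<4s$, $F''=-2$ and $F=\Phi\le0$. The left side of (3.1) is therefore at most $F'^2(-2+2\kappa F')<0$. This contradicts Lemma 3.1. ∎

## 4. Uniqueness of the solution to (IP)

Assume (1.2), and let $W$ be given by Proposition 2.1. Since $U_1(t,0)$ has dense range,
$$
1_\omega W(t)=1_\omega\qquad(0<t<T).\tag{4.1}
$$

Let $Z\subset\Omega\times\Omega$ be the support of the family $W$. By definition, $(x,y)\notin Z$ if $x$ and $y$ have neighborhoods $E$ and $E'$ with $1_EW(t)1_{E'}=0$ for all $t$. For arbitrary open sets $E,E'\subset\Omega$,
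$$
(E\times E')\cap Z=\emptyset\quad\Longrightarrow\quad1_EW(t)1_{E'}=0\ \text{ for all }t.\tag{4.2}
$$
This follows by exhausting $E$ and $E'$ with compact sets and cutting these into finitely many small pieces.

We shall show that $Z$ lies in the diagonal when $x_*\in\widehat\omega$. Identities involving $W$ are understood to hold for all $t\in(0,T)$.

**Lemma 4.1.** *Let $E\subset\Omega$ be open and nonempty.*

*(a) If $1_EW=1_EW1_E$, then $d(x,E)\ge d(y,E)$ for all $(x,y)\in Z$.*

*(b) If $W1_E=1_EW1_E$, then $d(x,E)\le d(y,E)$ for all $(x,y)\in Z$.*

*Proof of Lemma 4.1.* Fix $R>0$ and $s\in(0,T)$. Let $g\in L^2(\Omega)$ vanish where $d(\cdot,E)\le R$. Under the hypothesis of (a), formulas (2.3) and (2.1) give, as $t\downarrow s$,
$$
\|1_EU_2(t,s)W(s)g\|=\|1_EW(t)1_EU_1(t,s)g\|\le Ce^{-R^2/(4(t-s))}.
$$
By Theorem 1.6 with initial time $s$, the function $W(s)g$ vanishes where $d(\cdot,E)<R$. Hence no $(x,y)\in Z$ satisfies $d(x,E)<R<d(y,E)$. This proves (a).

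Under the hypothesis of (b), we have $1_EW^*=1_EW^*1_E$. Apply the same argument to the identity $U_1(t,s)^*W(t)^*=W(s)^*U_2(t,s)^*$, with $t$ fixed and $s\uparrow t$. ∎

**Lemma 4.2.** *Let $G$ be a connected open set with $\omega\subset G\subset\Omega$. Suppose that $Z\cap(G\times\Omega)$ lies in the diagonal. Then $1_GW=1_G$, and $e_1=e_2$ a.e. in $G\times(0,T)$.*

*Proof of Lemma 4.2.* Let $m(\cdot,t)=W(t)1$. For an open coordinate cube $E$, apply (4.2) to the pairs $(G\setminus\overline E,\ \Omega\cap E)$ and $(G\cap E,\ \Omega\setminus\overline E)$. This gives $W(t)(1_{\Omega\cap E})=m1_E$ in $G$. By density of step functions, $W(t)g=m(\cdot,t)g$ in $G$ for all $g\in L^2(\Omega)$.

Put $L_j(\sigma)=L_0+e_j(\cdot,\sigma)$, and take $g,\varphi\in C_c^\infty(\Omega)$. Duhamel's formula gives
$$
g=U_1(t,s)g+\int_s^tU_1(t,\sigma)L_1(\sigma)g\,d\sigma,\qquad
\varphi=U_2(t,s)^*\varphi+\int_s^tU_2(\sigma,s)^*L_2(\sigma)\varphi\,d\sigma .
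$$
Together with (2.3), this shows that $(W(t)g,\varphi)-(W(s)g,\varphi)$ equals
$$
\int_s^t\Big[\big(W(\sigma)L_1(\sigma)g,\,U_2(t,\sigma)^*\varphi\big)-\big(W(\sigma)U_1(\sigma,s)g,\,L_2(\sigma)\varphi\big)\Big]d\sigma .
$$
In particular, $W$ is weakly continuous. Replacing the two evolution operators in this integral by $I$ causes an error $O((t-s)^2)$. The error disappears on summing over finer and finer partitions of $[s,t]$. For $g,\varphi\in C_c^\infty(G)$ we obtain
$$
\Big[\int_Gmg\varphi\Big]_s^t=\int_s^t\!\!\int_Gm\,(g\Delta_a\varphi-\varphi\Delta_ag)+\int_s^t\!\!\int_Gm\,(e_1-e_2)g\varphi .\tag{4.3}
$$

The first term on the right is antisymmetric in $(g,\varphi)$, and the other two terms are symmetric. So that term vanishes. By weak continuity, $\Delta_a(mg)=m\Delta_ag$ in distributions on $G$, for every $t$. Taking $g$ locally equal to $1,x_1,\dots,x_n$, we find $\nabla m=0$. By (4.1), $m=1$ in $G$. Now (4.3) gives $e_1=e_2$ in $G\times(0,T)$. ∎

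We shall use two consequences of (I); see [4, Chapter II.1]. Any two points are joined by a unique geodesic, the exponential maps being diffeomorphisms. Moreover, every geodesic $\gamma:[0,1]\to\mathbf R^n$ of length $l$ satisfies
$$
d(\gamma(s),z)^2\le(1-s)\,d(\gamma(0),z)^2+s\,d(\gamma(1),z)^2-s(1-s)l^2 .\tag{4.4}
$$

*Proof of Theorem 1.3. Step 1. The convex hull.* Let $\omega_0=\omega$, and let $\omega_{k+1}$ be the union of the geodesic segments with endpoints in $\omega_k$. For $k\ge1$ these sets are open and connected, and their union is $\widehat\omega$.

Suppose that $1_{\omega_k}W=1_{\omega_k}$, which is true for $k=0$. Apply Lemma 4.1(a) to balls shrinking to a point $p\in\omega_k$. We get
$$
d(y,p)\le d(x,p)\quad\text{for all }(x,y)\in Z.\tag{4.5}
$$
If $(x,y)\in Z$ and $x$ lies on a segment with endpoints $p_1,p_2\in\omega_k$, then
$$
d(p_1,p_2)\le d(p_1,y)+d(y,p_2)\le d(p_1,x)+d(x,p_2)=d(p_1,p_2).
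$$
Equality holds throughout, so $y=x$. Lemma 4.2 therefore applies with $G=\omega_{k+1}$.

By induction, $e_1=e_2$ in $\widehat\omega\times(0,T)$ and $1_{\widehat\omega}W=1_{\widehat\omega}$. Also (4.5) holds for every $p\in\widehat\omega$. This proves the first conclusion. From now on, assume $x_*\in\widehat\omega$.

*Step 2. Farthest points reverse the inequality.* Let $R_*$ be the circumradius, and let
$$
\mathcal F=\{z\in\overline\Omega:\ d(x_*,z)=R_*\}.
$$
Fix $z\in\mathcal F$. Prolong the geodesic from $z$ to $x_*$ a little beyond $x_*$, to a point $p\in\widehat\omega$. For every $z'\in\overline\Omega$,
$$
d(p,z')\le d(p,x_*)+R_*=d(p,z),
$$
with equality only if $z'=z$. Hence the nonempty open sets
$$
E_\eta=\{x\in\Omega:\ d(x,p)>d(z,p)-\eta\}
$$
shrink to $z$ as $\eta\downarrow0$.

By (4.5) and (4.2), and because spheres have measure zero, $W1_{E_\eta}=1_{E_\eta}W1_{E_\eta}$. Apply Lemma 4.1(b) and let $\eta\downarrow0$. We obtain
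$$
d(x,z)\le d(y,z)\quad\text{for all }(x,y)\in Z,\ z\in\mathcal F.\tag{4.6}
$$

*Step 3. The only point $x$ with $d(x,z)\le R_*$ for all $z\in\mathcal F$ is $x_*$.* Suppose that $x\ne x_*$ has this property. Let $\gamma$ be the geodesic from $x_*$ to $x$, of length $l$. On a relatively open neighborhood of $\mathcal F$ in $\overline\Omega$ we have $d(x,z)^2\le R_*^2+l^2/4$. There (4.4) gives
$$
d(\gamma(s),z)^2\le R_*^2-sl^2/4\qquad(0<s\le1/2).
$$
On the rest of $\overline\Omega$, the distance $d(x_*,z)$ is bounded by a constant smaller than $R_*$. So for small $s$, the set $\overline\Omega$ lies in a ball about $\gamma(s)$ of radius less than $R_*$. This is impossible.

*Step 4. Conclusion.* By (4.6), every $(x,y)\in Z$ satisfies
$$
\max_{z\in\mathcal F}d(x,z)\le R_*+d(y,x_*).
$$
By Step 3 and compactness, there is a ball $B\subset\widehat\omega$ about $x_*$ such that $(x,y)\in Z$ and $y\in B$ imply $x\in\widehat\omega$. In that case $x=y$, by Step 1.

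By (4.2), it follows that $W1_{B'}=1_{B'}W1_{B'}$ for every ball $B'\subset B$. Lemma 4.1(b) and (4.5) now give
$$
d(x,p)=d(y,p)\quad\text{for all }(x,y)\in Z,\ p\in B.
$$
Differentiating the squares in $p$ yields $\exp_p^{-1}x=\exp_p^{-1}y$, so $x=y$. Thus $Z$ lies in the diagonal, and Lemma 4.2 with $G=\Omega$ finishes the proof. ∎

*Proof of Theorem 1.2.* Subtracting the solutions with $a_I=0$, we may assume $f_1=f_2=0$. Let $\mathcal K$ run through the large integers for which the hypothesis holds. For $g\in L^2(\Omega)$, put
$$
g^j_{\mathcal K}=\big(I-(I-\Pi_{\mathcal K})U_j(T,0)\big)^{-1}\Pi_{\mathcal K}g,\qquad j=1,2.
$$
By (2.2), these are the initial values of two $\mathcal K$-approximate periodic solutions with the same $a_I$. Therefore
$$
1_\omega U_1(t,0)g^1_{\mathcal K}=1_\omega U_2(t,0)g^2_{\mathcal K}\qquad(0\le t\le T).\tag{4.7}
$$
Since $g^j_{\mathcal K}\to g$, the second identity in (1.2) follows.

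That identity and (4.7) give $1_\omega U_2(t,0)(g^1_{\mathcal K}-g^2_{\mathcal K})=0$. By Theorem 1.6, $g^1_{\mathcal K}=g^2_{\mathcal K}$. Call this function $g_{\mathcal K}$, and put
$$
\varphi=\big(U_1(T,0)-U_2(T,0)\big)g_{\mathcal K}.
$$
By (4.7), $\varphi$ vanishes in $\omega$. Both solutions are $\mathcal K$-approximate periodic and have the same initial value, so $\varphi\in\operatorname{span}(X_1,\dots,X_{\mathcal K})$.

Since $L_0$ is local, every $L_0^k\varphi$ vanishes in $\omega$. So does $\exp(-tL_0)\varphi=\sum_k(-t)^kL_0^k\varphi/k!$. By Theorem 1.6, $\varphi=0$. Letting $\mathcal K\to\infty$ gives the first identity in (1.2). Now apply Theorem 1.3. ∎

*Proof of Corollary 1.4.* Let $u_j^\lambda$ be the solution with constant initial value $\lambda\in\mathbf R$. Consider difference quotients with respect to the initial value, in a direction $g\in L^2(\Omega)$. They solve linear equations whose potentials are uniformly bounded and converge in measure to
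$$
e_j^\lambda=\partial_uN_j(x,t,u_j^\lambda).
$$
By the energy estimate, they converge to $U_{e_j^\lambda}(t,0)g$ in $C([0,T];L^2)$. Hence $e_1^\lambda$ and $e_2^\lambda$ satisfy (1.2), and they are equal by Theorem 1.3.

Taking $g=1$ gives $\partial_\lambda u_1^\lambda=\partial_\lambda u_2^\lambda$. Since $u_j^0=0$, we have $u_1^\lambda=u_2^\lambda=:u^\lambda$. Therefore $N_1(x,t,u^\lambda)=N_2(x,t,u^\lambda)$ a.e.

By the comparison principle, $(u^\lambda-u^{\lambda'})/(\lambda-\lambda')$ lies between two fixed positive multiples of the positive function $\exp(-tL_0)1$. So for a.e. $(x,t)$, the values $u^\lambda(x,t)$ with $\lambda$ rational are dense in $\mathbf R$. Continuity in $u$ gives the result. ∎

**Remark 4.3.** The circumcenter of a convex set lies in its closure, because the projection onto the closure does not increase distances [4, Chapter II.2]. Suppose that $\partial\Omega$ is of class $C^2$ and $x_*\in\partial\Omega$. The geodesic from $x_*$ to any $z\in\mathcal F$ is normal to $\partial\Omega$ at $z$, so it meets $\Omega$. By convexity, it then points strictly inward at $x_*$. Moving $x_*$ along the inner normal would decrease the circumradius. Hence $x_*\in\Omega$.

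**Example 4.4** (proof of Theorem 1.5). It suffices to treat $n=1$, since in higher dimensions the evolution is the tensor product of the one-dimensional evolution and a free one. We construct $W$ as a Volterra operator, solving for its kernel and for $q$ simultaneously.

Let $\mathcal T=\{(x,y):0\le y\le1,\ y\le x\le2-y\}$ and $\lambda(\tau)=1+|\tau|^{1/2}$. Let $\mathcal B$ be the space of real continuous functions $H$ on $\mathcal T\times\mathbf R$ that vanish for $t\notin[T/3,2T/3]$ and satisfy
$$
\|H\|_{\mathcal B}=\frac1{2\pi}\int_{\mathbf R}\ \sup_{(x,y)\in\mathcal T}e^{2(2-y)\lambda(\tau)}|\widehat H(x,y,\tau)|\,d\tau<\infty,
$$
where the Fourier transform is taken in $t$. Since $\lambda$ is subadditive, $\mathcal B$ is a Banach algebra. Its norm controls the sup norm of each $t$-derivative. Define
$$
\mathcal IH=\frac12\int_0^y\!\!\int_{x-y+\eta}^{x+y-\eta}H(\xi,\eta,t)\,d\xi\,d\eta,\qquad
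\mathcal JH=-2\int_0^yH(2y-\eta,\eta,t)\,d\eta .
$$
We have $\int_0^\infty se^{-2\lambda s}ds=(2\lambda)^{-2}$, $\int_0^\infty e^{-2\lambda s}ds=(2\lambda)^{-1}$ and $|\tau|\le\lambda^2$. So the operators $\mathcal I$, $\partial_t\mathcal I$ and $\mathcal J$ have norms at most $1/4$, $1/4$ and $1$ on $\mathcal B$.

Take a nonzero $\alpha\in C_c^\infty(2b,2-2b)$ that is odd about $x=1$. Take a nonzero $\vartheta$ of Gevrey class $3/2$ supported in $[T/3,2T/3]$. For small $\varepsilon>0$, put $g=\varepsilon\alpha(x)\vartheta(t)$, and for $H\in\mathcal B$ put
$$
k(x,y,t)=\frac12\int_{x-y}^{x+y}g(\xi,t)\,d\xi+\mathcal IH,\qquad q(y,t)=-2g(2y,t)+\mathcal JH .
$$
The terms containing $g$, and their first $t$-derivatives, are $O(\varepsilon)$ in $\mathcal B$.

The map $H\mapsto qk-k_t$ preserves the closed subspace of functions that are odd about $x=1$ and vanish for $x+y\le2b$. By the bounds above, it is a contraction of a ball of radius $C\varepsilon$ in this subspace. Let $H$ be its fixed point.

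The functions $H$, $k$ and $q$ are smooth. Indeed, all their $t$-derivatives are continuous. Next, $\mathcal I$ gains one $x$-derivative and $q$ does not depend on $x$, so the equation $H=qk-k_t$ gives all derivatives in $(x,t)$. After that, $\mathcal I$ and $\mathcal J$ each gain one $y$-derivative, and we conclude by induction.

By construction and d'Alembert's formula,
$$
k_{yy}-k_{xx}=q(y,t)k-k_t,\qquad q(y,t)=-2\frac d{dy}k(y,y,t),\qquad k(x,0,t)=k(1,y,t)=0.\tag{4.8}
$$
Also $k=0$ for $x+y\le2b$, $q=0$ for $y\le b$, and $\|q\|_\infty\le C\varepsilon$.

Define
$$
(W(t)u)(x)=u(x)+\int_0^xk(x,y,t)u(y)\,dy,\qquad0<x<1.
$$
Let $u$ be a Dirichlet solution of $u_t-u_{xx}+qu=0$, and let $v=W(t)u$. Two integrations by parts and (4.8) give
$$
v_t-v_{xx}=-\Big(q+2\frac d{dx}k(x,x,t)\Big)u+\int_0^x(k_t+k_{yy}-k_{xx}-qk)\,u\,dy=0 .
$$
The last relations in (4.8) show that $v$ vanishes at $x=0$ and $x=1$. Since $W(0)=I$, we get $W(t)U_q(t,0)=U_0(t,0)$. Moreover, $W(T)=I$, and $W(t)u=u$ on $(0,b)$. This proves (1.2).

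If $q$ were zero, the dense range of $U_0(t,0)$ would force $W(t)=I$. Then $g(x,t)=k_y(x,0,t)$ would vanish for $0<x<1$, contrary to our choice. So $q\not\equiv0$.

Finally, for $f=0$, equation (2.2) involves only the period map. This map equals $\exp(T\Delta)$ for both potentials, and has norm less than 1. Hence, for all $\mathcal K$ and $a_I$, the two approximate periodic solutions exist and have the same initial value. By (1.2), they agree in $Q^\omega$. ∎
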